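\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{maintheorem}{Main Theorem}

\begin{document}

\title{Greedy Blocker Sets for Deterministic Minimum Weight Cycle\\ and Multi-Source Shortest Paths in the CONGEST Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agarwal (2023) showed that four problems on connected $n$-node networks with arbitrary non-negative edge weights can be solved deterministically in $\tilde O(n)$ CONGEST rounds: minimum weight cycle in directed graphs and in undirected graphs, all nodes shortest cycles in directed graphs, and shortest paths from at most $\sqrt n$ sources. That proof rests on a blocker set algorithm obtained by derandomizing a parallel set cover algorithm.

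We give a short, self-contained proof of all four results, with the explicit bound of $O(n\log^2 n)$ rounds. We keep the known hierarchy of blocker sets and replace the set cover algorithm by a greedy rule. To hit a family of $h$-hop paths, cut an Euler tour of a spanning tree into blocks of $h$ nodes, and let each block in turn pick its node that lies on the most paths not yet hit. A sweep through the blocks takes $O(n)$ rounds, and double counting shows that it hits at least half of the remaining paths. The proof uses no probability, and it quotes only the textbook bounds for building a spanning tree and broadcasting on it.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

The minimum weight cycle problem (MWC) asks for the least weight of a cycle in a graph. In the all nodes shortest cycles problem (ANSC), each node must learn the least weight of a cycle through itself. In the multi-source shortest paths problem (MSSP), each node must learn its distance from every node of a given set $S$.

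In the CONGEST model, the best deterministic bound we know of for weighted all pairs shortest paths (APSP) is $\tilde O(n^{4/3})$ rounds~\cite{AR20}. Agarwal~\cite{Ag23} avoided APSP and obtained $\tilde O(n)$ rounds for MWC, for directed ANSC, and for MSSP with $|S|\le\sqrt n$. For MWC this is optimal up to logarithmic factors~\cite{MR24}.

Most of the difficulty of that proof lies in one imported subroutine. Given a family of paths with $h$ hops each, it finds a \emph{blocker set}, a set of $O(n\log n/h)$ nodes that meets every path. The sequential greedy algorithm finds such a set~\cite{K99}, but its distributed version spends $O(n)$ rounds on each node it picks~\cite{ARKP18}. The subroutine of Agarwal and Ramachandran~\cite{AR20} therefore picks many nodes at once, following the parallel set cover algorithm of Berger, Rompel and Shor~\cite{BRS94}. It groups nodes by score, groups paths by their number of high-scoring nodes, samples with pairwise independence, and searches the sample space for a good outcome.

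We show that the nodes can be picked one at a time after all. It suffices to pick the best of $h$ nearby candidates, and such a pick costs only $O(h)$ rounds.

\subsection{Our Results}

We prove all the theorems of~\cite{Ag23}, in the same model and with an explicit power of the logarithm.

\begin{maintheorem}
Let $G$ be an $n$-node graph with arbitrary non-negative real edge weights whose underlying undirected network is connected. In the CONGEST model of Section~\ref{sec:model}, where a weight or a distance fits in one message, each of the following problems can be solved exactly and deterministically in $O(n\log^2 n)$ rounds:
\begin{enumerate}
\item ANSC and MWC, if $G$ is directed (Theorem~\ref{thm:directed});
\item MWC, if $G$ is undirected (Theorem~\ref{thm:undirected});
\item MSSP from at most $\sqrt n$ sources, in both cases (Theorem~\ref{thm:mssp}).
\end{enumerate}
\end{maintheorem}

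Table~\ref{tab} lists the three substantial results that~\cite{Ag23} imports, and what takes their place here.

\begin{table}[ht]
\centering
\small
\caption{The ingredients of the two proofs.}\label{tab}
\medskip
\def\arraystretch{1.3}
\begin{tabular}{|p{2.9cm}|p{5.8cm}|p{5.8cm}|}
\hline
\textbf{Task} & \textbf{Agarwal~\cite{Ag23}} & \textbf{This Paper}\\
\hline
Finding a blocker set & Parallel set cover, a pairwise independent analysis, and derandomization~\cite{AR20,BRS94} & One greedy pick per block, and double counting (Lemmas~\ref{lem:halve} and~\ref{lem:sweep})\\
\hline
Choosing the paths to block & Mutually consistent shortest path trees~\cite{AR19} & Bellman-Ford parent pointers, with no consistency needed (Lemma~\ref{lem:bf})\\
\hline
Undirected cycles & The critical edge lemma~\cite{RW11}, and an exchange between cycles & Any non-tree edge of one fixed cycle (Lemmas~\ref{lem:cycle} and~\ref{lem:candidate})\\
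\hline
\end{tabular}
\end{table}

\subsection{Our Framework}

The outline is that of~\cite{Ag23}, with hop bounds that double as in~\cite{KS21}. Start with $Q_0=V$. At level $i$, run Bellman-Ford for $2^{i+1}$ rounds from each node of $Q_i$, and let $Q_{i+1}$ be a blocker set for the $2^i$-hop paths that leave the roots of the resulting trees. Since $|Q_i|=O(n\log n/2^i)$, the Bellman-Ford runs of a level take $O(n\log n)$ rounds, and the greedy rule finds $Q_{i+1}$ within the same bound. After $O(\log n)$ levels, the answers are read off from the hop-bounded distances.

\subsection{Related Work}

\subsubsection{Hierarchies of Blocker Sets}
Ullman and Yannakakis~\cite{UY91} hit long shortest paths with a random sample. Bernstein and Nanongkai~\cite{BN19} used a hierarchy of samples in their randomized $\tilde O(n)$-round APSP algorithm. Karczmarz and Sankowski~\cite{KS21} built such a hierarchy deterministically in the parallel setting, by hitting only the paths that start in the previous level, and Agarwal~\cite{Ag23} did so in CONGEST. We claim no novelty for this part. Lemma~\ref{lem:cover} is a version of \cite[Lemma~3.1]{Ag23}, and Sections~\ref{sec:directed} and~\ref{sec:mssp} follow the deductions made there. We prove all of it in full. Breaking ties by hop count is standard~\cite{AR19,KS21}, and finding a shortest cycle through a non-tree edge goes back to Itai and Rodeh~\cite{IR78}.

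\subsubsection{Deterministic Hitting Sets}
Besides~\cite{AR20}, there are general distributed hitting set algorithms~\cite{GGHIR23,GK18,PY18}. They aim at far fewer than $n$ rounds, and they too derandomize a sampling process. Picking the best element from each block in turn is the \emph{locally greedy} algorithm of Fisher, Nemhauser and Wolsey~\cite{FNW78}, and Lemma~\ref{lem:halve} is in the spirit of their analysis. Holzer and Wattenhofer~\cite{HW12} used a traversal of a spanning tree to schedule breadth-first searches. Our contribution is to apply the locally greedy rule to segments of such a traversal that are as long as the paths, so that each pick is local. We have not found this construction in the literature.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes the model and the basic tools. Section~\ref{sec:blocker} gives the greedy rule and the hierarchy. Sections~\ref{sec:directed}, \ref{sec:undirected} and~\ref{sec:mssp} prove the three parts of the Main Theorem.

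\section{Preliminaries}\label{sec:prelim}

\subsection{CONGEST Model}\label{sec:model}

The input is a simple graph $G=(V,E)$ with $n\ge2$ nodes and real weights $w(e)\ge0$. A directed graph may contain both $(u,v)$ and $(v,u)$. The \emph{network} is the underlying undirected graph, which is connected. Each node has a unique $O(\log n)$-bit ID and knows its incident edges. In a synchronous round, it may send one message to each neighbor in the network. As in~\cite{Ag23}, a message holds a constant number of $O(\log n)$-bit integers, weights and distance values. Local computation is free.

\subsection{Notations}

Logarithms are to base 2. Paths and cycles are simple, while walks may repeat nodes. The \emph{hops} of a walk are its edges. The \emph{length} of a walk $P$ is the pair
\[
\ell(P)=(\text{weight of }P,\ \text{number of hops of }P).
\]
Lengths are added by coordinates and compared lexicographically, and \emph{shortest} always refers to length. A shortest path or cycle has minimum weight, so it is enough to compute lengths. Every edge has positive length, even if its weight is zero. Hence a shortest walk between two nodes is a path, and its subpaths are shortest.

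Let $\delta(s,t)$ be the least length of a walk from $s$ to $t$, and $\delta^k(s,t)$ the least length of such a walk with at most $k$ hops. The minimum of an empty set is $\infty$.

\subsection{Small Hops Shortest Paths}

The Bellman-Ford algorithm from a node $q$ starts with $d(q)=(0,0)$ and $d(v)=\infty$ for $v\ne q$. In each round, every node sends its value to its neighbors. Node $v$ then finds an incoming edge $(u,v)$ that minimizes $d(u)+\ell(u,v)$ over the received values. If this sum is less than $d(v)$, it becomes the new $d(v)$, and $u$ becomes the parent of $v$.

\begin{lemma}\label{lem:bf}
After $k$ rounds, $d(v)=\delta^k(q,v)$ for every $v$. The parent pointers form a tree, rooted at $q$, on the nodes with finite values. The tree path from $q$ to $v$ has length at most $\delta^k(q,v)$.
\end{lemma}

\begin{proof}
The first claim follows by induction on $k$. If $u$ is the parent of $v$, then $d(u)+\ell(u,v)\le d(v)$, because $d(v)$ was computed from a value of $d(u)$ that can only have decreased since. Values therefore decrease strictly along parent pointers. So the pointers lead to $q$, the only node with a finite value and no parent. Summing the inequality along the tree path gives the last claim.
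\end{proof}

Running the algorithm with all edges reversed gives each node $v$ the value $\delta^k(v,q)$.

\subsection{Broadcasting Primitives}

We quote the following textbook facts, and nothing else.

\begin{lemma}[see~\cite{P00}]\label{lem:broadcast}
The nodes can deterministically build a spanning tree of the network and learn $n$ in $O(n\log n)$ rounds. After that, any $K$ messages, however they are spread over the nodes, can be delivered to all nodes in $O(K+n)$ rounds.
\end{lemma}

At the start we build a spanning tree and broadcast its $n-1$ edges. Every node then knows $V$ and computes the same \emph{Euler tour} $v_1,\dots,v_{2n-1}$, a walk in the network that crosses each tree edge twice and so visits every node.

\section{Computing a Sequence of Blocker Sets}\label{sec:blocker}

\subsection{One Blocker Set}

Let $1\le h<n$. Let $\mathcal P$ be a family of at most $n^2$ paths of $G$, each with exactly $h$ hops, and each stored at its last node as a list of IDs. Algorithm~\ref{alg:greedy} grows a set $Q$. A path of $\mathcal P$ is \emph{alive} while it contains no node of $Q$.

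\begin{algorithm}[H]
\caption{Greedy Blocker Set for $(\mathcal P,h)$}\label{alg:greedy}
\begin{algorithmic}[1]
\State Cut the Euler tour into segments of $h$ consecutive entries (the last may be shorter). Call the set of nodes in a segment a \emph{block}. Set $Q\gets\emptyset$.
\For{each of $\lfloor 2\log n\rfloor+1$ \emph{sweeps}}
\For{each block $B$ in turn}
\State Add to $Q$ a node of $B$ that lies on the most alive paths.\label{step:pick}
\EndFor
\EndFor
\State Broadcast $Q$.
\end{algorithmic}
\end{algorithm}

There are $\lceil(2n-1)/h\rceil\le 3n/h$ blocks. Each has at most $h$ nodes, and together they cover $V$. They may overlap.

\begin{lemma}\label{lem:halve}
Algorithm~\ref{alg:greedy} returns a set of $O(n\log n/h)$ nodes that meets every path of $\mathcal P$.
\end{lemma}

\begin{proof}
A sweep adds at most $3n/h$ nodes, which gives the size bound. Fix a sweep. Let $U$ be the set of paths that are alive at its end, and let $c(v)$ be the number of paths of $U$ that contain $v$. All of $U$ was alive when block $B$ had its turn, so the node it picked killed at least $\max_{v\in B}c(v)$ paths. The number of paths killed in the sweep is therefore at least
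\[
\sum_B\max_{v\in B}c(v)\ \ge\ \frac1h\sum_{v\in V}c(v)\ =\ \frac{h+1}{h}\,|U|\ \ge\ |U|.
\]
So each sweep at least halves the number of alive paths. As $|\mathcal P|\le n^2$, none survives the last sweep.
\end{proof}

\begin{lemma}\label{lem:sweep}
Algorithm~\ref{alg:greedy} can be run in $O(n\log n)$ rounds.
\end{lemma}

\begin{proof}
We maintain that each node knows which of the paths it stores are alive. Let $r$ be the first node in the segment of $B$. In the network, every node of $B$ is within $h$ hops of $r$. Hence \emph{every path that meets $B$ is stored within $2h$ hops of $r$}. Step~\ref{step:pick} is carried out as follows.
\begin{enumerate}
\item In $2h$ rounds, grow a breadth-first tree of the network from $r$ to depth $2h$.
\item For each $b\in B$, each node of this tree counts the alive paths that it stores and that contain $b$. These counts are summed at $r$ in $3h$ rounds by pipelining: a node at depth $j\ge1$ sends its parent its subtree's total for the $k$-th node of $B$ in round $2h-j+k$, one round after its children send theirs. Each total is at most $n^2$.
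\item Node $r$ picks a node with the largest total and floods its ID for $2h$ rounds. This informs the picked node and every node that stores a path through it.
\end{enumerate}
Give each block a fixed slot of $7h$ rounds. All nodes know this schedule, since they know the tour. A sweep takes at most $7h\cdot 3n/h=21n$ rounds, and the final broadcast takes $O(n)$.
\end{proof}

\subsection{The Sequence}

Let $L=\lceil\log n\rceil$, so that $i<L$ exactly when $2^i<n$. Write $d_i$ for $\delta^{2^{i+1}}$.

\begin{algorithm}[H]
\caption{Sequence of Blocker Sets}\label{alg:sequence}
\begin{algorithmic}[1]
\State $Q_0\gets V$
\For{$i=0,\dots,L$}
\For{each $q\in Q_i$, in order of ID}
\State Run Bellman-Ford from $q$ for $2^{i+1}$ rounds, in $G$ and in its reverse.\label{step:bf}
\State Let $T_{i,q}$ be the tree of the run in $G$.
\State Each node at depth exactly $2^i$ in $T_{i,q}$ stores its tree path from $q$.\label{step:store}
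\EndFor
\If{$i<L$}
\State $Q_{i+1}\gets$ the output of Algorithm~\ref{alg:greedy} for the paths stored at level $i$, with $h=2^i$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

After Algorithm~\ref{alg:sequence}, each node $v$ knows $d_i(q,v)$, $d_i(v,q)$ and its parent in $T_{i,q}$ (if any), for all $i$ and all $q\in Q_i$. A level stores at most one path per pair of endpoints, so at most $n^2$ paths. If it stores any, then $2^i<n$ and so $i<L$. Thus, by Lemma~\ref{lem:halve},
\begin{equation}\label{eq:hit}
\text{every $2^i$-hop path from the root of a tree $T_{i,q}$ contains a node of $Q_{i+1}$.}
\end{equation}

\begin{lemma}\label{lem:cover}
If $t$ is reachable from $s$, then for some $i$ there is a shortest $s$--$t$ path that has fewer than $2^{i+1}$ hops and contains a node $q\in Q_i$. In particular, $\delta(s,t)=d_i(s,q)+d_i(q,t)$.
\end{lemma}

\begin{proof}
Take the largest $i$ such that some shortest $s$--$t$ path $P$ reaches a node $q\in Q_i$ in fewer than $2^i$ hops. The choice $i=0$, $q=s$ shows that such an $i$ exists. It suffices to show that $P$ has fewer than $2^i$ hops after $q$.

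Suppose not, and let $x$ be the node $2^i$ hops after $q$. The subpath from $q$ to $x$ is shortest, and by Lemma~\ref{lem:bf} the path to $x$ in $T_{i,q}$ is no longer. The two thus have equal length, so the tree path also has $2^i$ hops, and by~\eqref{eq:hit} it meets $Q_{i+1}$. Substituting it for the subpath gives a shortest $s$--$t$ path that reaches $Q_{i+1}$ in fewer than $2^{i+1}$ hops. This contradicts the choice of $i$.
\end{proof}

Every finite sum $d_i(s,q)+d_i(q,t)$ is the length of a walk from $s$ to $t$. Therefore, for all $s,t\in V$,
\begin{equation}\label{eq:dist}
\delta(s,t)=\min_{0\le i\le L}\ \min_{q\in Q_i}\ \bigl(d_i(s,q)+d_i(q,t)\bigr).
\end{equation}

\begin{lemma}\label{lem:time}
We have $|Q_i|=O(n\log n/2^i)$ for all $i$, and Algorithm~\ref{alg:sequence} takes $O(n\log^2 n)$ rounds.
\end{lemma}

\begin{proof}
The size bound is trivial for $i=0$ and follows from Lemma~\ref{lem:halve} otherwise. Step~\ref{step:store} takes $2^i$ rounds. In round $j$, each node of $T_{i,q}$ tells its neighbors its $(j-1)$-th ancestor, if it has one, where the $0$-th ancestor is the node itself. It thereby learns its own $j$-th ancestor from its parent. The nodes at depth $2^i$ are those whose $2^i$-th ancestor is $q$.

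Steps~\ref{step:bf}--\ref{step:store} thus take $O(2^i|Q_i|)=O(n\log n)$ rounds per level. By Lemma~\ref{lem:sweep}, so does Algorithm~\ref{alg:greedy}. There are $L+1$ levels.
\end{proof}

\section{Directed Shortest Cycles}\label{sec:directed}

A directed cycle through $v$ is an edge $(v,u)$ followed by a path from $u$ to $v$. So $v$ only needs to know $\delta(u,v)$ for its out-neighbors $u$.

\begin{algorithm}[H]
\caption{Directed ANSC and MWC}\label{alg:directed}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:sequence}.
\State Each node $u$ sends its neighbors $d_i(u,q)$, for all $i$ and $q\in Q_i$.\label{step:send}
\State Each node $v$ computes $\delta(u,v)$ for its out-neighbors $u$, by~\eqref{eq:dist}.
\State Each node $v$ outputs $\min_{(v,u)\in E}\bigl(\ell(v,u)+\delta(u,v)\bigr)$.
\State For MWC, broadcast these $n$ outputs and take the least.
\end{algorithmic}
\end{algorithm}

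Node $v$ can evaluate~\eqref{eq:dist} because it receives $d_i(u,q)$ and already knows $d_i(q,v)$. By Lemma~\ref{lem:time}, Step~\ref{step:send} takes $\sum_i|Q_i|=O(n\log n)$ rounds. The broadcast takes $O(n)$. This proves the first part of the Main Theorem.

\begin{theorem}\label{thm:directed}
In directed graphs with non-negative weights, ANSC and MWC can be solved deterministically in $O(n\log^2 n)$ rounds.
\end{theorem}

\section{Undirected Shortest Cycles}\label{sec:undirected}

In an undirected graph, a shortest path from $u$ to $v$ may be the edge $\{u,v\}$ itself, so Algorithm~\ref{alg:directed} does not apply. We show instead that a single Bellman-Ford run reaches all the way around a shortest cycle. The proof uses the familiar fact that an arc forming less than half of a shortest cycle is the only shortest path between its ends.

\begin{lemma}\label{lem:cycle}
Let $C$ be a shortest cycle of an undirected graph $G$, and let $i$ be the largest index such that $Q_i$ meets $C$. Then $C$ has at most $2^{i+1}$ hops.
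\end{lemma}

\begin{proof}
Suppose $C$ has more hops, and let $q\in Q_i$ lie on $C$. The two arcs of $2^i$ hops that leave $q$ in opposite directions share no edge, and some edge of $C$ is in neither. So the shorter of them, say $P$ from $q$ to $x$, satisfies $2\ell(P)<\ell(C)$.

By Lemma~\ref{lem:bf}, the path $P'$ from $q$ to $x$ in $T_{i,q}$ satisfies $\ell(P')\le\ell(P)$. If $P'\neq P$, their union contains a cycle of length at most $2\ell(P)<\ell(C)$, which is impossible. So $P'=P$, and by~\eqref{eq:hit} this arc of $C$ meets $Q_{i+1}$. This contradicts the choice of $i$.
\end{proof}

\begin{algorithm}[H]
\caption{Undirected MWC}\label{alg:undirected}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:sequence}.
\State Each node $u$ sends its neighbors $d_i(q,u)$ and its parent in $T_{i,q}$, for all $i$ and $q\in Q_i$.
\State For each tree $T_{i,q}$ and each edge $\{u,v\}$ of $G$ not in that tree, node $v$ forms the \emph{candidate} $d_i(q,u)+\ell(u,v)+d_i(q,v)$.
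\State Each node broadcasts its least candidate. Output the least of all.
\end{algorithmic}
\end{algorithm}

Node $v$ can recognize these edges: they are the ones where neither endpoint is the parent of the other.

\begin{lemma}\label{lem:candidate}
Algorithm~\ref{alg:undirected} outputs the length of a shortest cycle, or $\infty$ if $G$ has no cycle.
\end{lemma}

\begin{proof}
If a candidate is finite, then $u$ and $v$ lie in $T_{i,q}$, and the edge $\{u,v\}$ closes a cycle with the tree. The other edges of this cycle lie on the tree paths from $q$ to $u$ and to $v$. By Lemma~\ref{lem:bf}, the length of the cycle is at most the candidate.

Conversely, let $C$ be a shortest cycle, let $i$ be as in Lemma~\ref{lem:cycle}, and let $q\in Q_i$ lie on $C$. Some edge $\{u,v\}$ of $C$ is not in the tree $T_{i,q}$. The rest of $C$ splits into a path from $q$ to $u$ and a path from $q$ to $v$, one of which may have no edges. Each has at most $2^{i+1}$ hops, so the candidate of this edge is at most $\ell(C)$.
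\end{proof}

The rounds are counted as in Section~\ref{sec:directed}, which gives the second part of the Main Theorem.

\begin{theorem}\label{thm:undirected}
In undirected graphs with non-negative weights, MWC can be solved deterministically in $O(n\log^2 n)$ rounds.
\end{theorem}

\section{Deterministic MSSP}\label{sec:mssp}

Each node initially knows whether it belongs to $S$. Let $k=\lceil\sqrt n\,\rceil$, and call a level $i$ \emph{high} if $2^{i+1}>k$.

\begin{algorithm}[H]
\caption{MSSP}\label{alg:mssp}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:sequence}, and broadcast $S$.
\State Run Bellman-Ford for $k$ rounds from each $s\in S$ in turn.\label{step:short}
\State Each $s\in S$ broadcasts $d_i(s,q)$, for all high $i$ and $q\in Q_i$.\label{step:long}
\State For each $s\in S$, node $t$ outputs the least of $\delta^k(s,t)$ and the sums $d_i(s,q)+d_i(q,t)$ with $i$ high and $q\in Q_i$.
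\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mssp}
Algorithm~\ref{alg:mssp} gives each node $t$ the value $\delta(s,t)$ for all $s\in S$. It takes $O(n\log^2 n+|S|\sqrt n\log n)$ rounds.
\end{lemma}

\begin{proof}
Every finite value that $t$ compares is the length of a walk from $s$ to $t$, so the output is at least $\delta(s,t)$. Suppose that $t$ is reachable from $s$. All shortest $s$--$t$ paths have the same number of hops. If this number is at most $k$, then $\delta^k(s,t)=\delta(s,t)$. Otherwise the level given by Lemma~\ref{lem:cover} is high, and one of the sums equals $\delta(s,t)$.

Step~\ref{step:short} takes $|S|k$ rounds. By Lemma~\ref{lem:time}, the sizes of the sets $Q_i$ at high levels sum to $O(n\log n/k)=O(\sqrt n\log n)$. So Step~\ref{step:long} takes $O(n+|S|\sqrt n\log n)$ rounds, by Lemma~\ref{lem:broadcast}.
\end{proof}

Taking $|S|\le\sqrt n$ completes the proof of the Main Theorem.

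\begin{theorem}\label{thm:mssp}
In directed or undirected graphs with non-negative weights, MSSP from at most $\sqrt n$ sources can be solved deterministically in $O(n\log^2 n)$ rounds.
\end{theorem}

\end{document}
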